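# Search Control Makes Linear Dyna-Style Planning Converge for Control

Claude

*Autonomous unpublished manuscript*

## Abstract

With linear function approximation, temporal-difference updates that maximize over actions can diverge or stop at a wrong answer, even when the optimal value function is exactly representable. We show that a planner can remove both failures without changing the update, by choosing which imagined states to update. Our rule gives positive and negative TD errors different priorities, and it balances upward updates with downward ones further along the greedy trajectory. The main result is that, under this rule, ordinary TD(0) and Q-learning updates converge with probability one for every finite discounted Markov decision process and every choice of features. If the optimal value function is representable, it is the limit, whatever full-support distributions the candidate states come from. If it is representable to within $\epsilon$, a suitable priority threshold makes the limiting greedy policy lose $O(\epsilon/(1-\gamma)^2)$, with an absolute constant. We give polynomial rates, an extension to nonlinear approximators, and a prioritized-sweeping version for linear action models. Two examples show that neither a fixed distribution nor a priority based on the TD error alone suffices.

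## 1 Search control and stability

A Dyna agent (Sutton 1990) plans by giving transitions from its model to an ordinary reinforcement learning algorithm. Unlike a learner, it may decide where those transitions start. This decision is called *search control*. With a lookup table, search control affects only speed, provided that no state is neglected. With function approximation it also affects whether planning converges, and to what.

Sutton, Szepesvári, Geramifard and Bowling (2008) found an important exception. For policy evaluation with a linear model of numerical radius at most one, TD(0) planning converges to the same solution for every nondegenerate generating distribution. They proposed a prioritized-sweeping algorithm for control as well. Their theory for it covers the evaluation of a fixed policy whose mixture of action models is stable, and it leaves open whether planning can be relied on to find a good policy.

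In this paper we construct a search-control rule under which it can. The only requirement on the features is that they approximate the optimal value function. They need not be closed under Bellman backups or represent the value of any other policy, and no stability condition is placed on the model.

Choosing the distribution of updates is known to stabilize the evaluation of a *fixed* policy (Tsitsiklis & Van Roy 1997; Kolter 2011; Sutton, Mahmood & White 2016). Much less is known for control. Convergence of the unmodified update has been proved for averaging approximators (Gordon 1995; Tsitsiklis & Van Roy 1996) and under a strong relation between the sampling distribution and all greedy policies (Melo, Meyn & Ribeiro 2008). Meyn (2024) obtains bounded iterates under suitable exploration. Modified updates reach stationary points of a nonconvex objective (Maei et al. 2010), or have error bounds that require approximate closure under backups (Munos & Szepesvári 2008; Chen, Clarke & Maguluri 2023). Closest in aim are Kumar, Gupta and Levine (2020). They asked for a training distribution under which bootstrapped updates reduce the true error, a property they called *corrective feedback*. The distribution they derive depends on the unknown optimal values, so their algorithm uses a surrogate. We give a distribution that can be sampled and is provably corrective.

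Guarantees that need only the optimal value function to be approximable are familiar from the linear-programming approach (de Farias & Van Roy 2003, 2004; Guestrin et al. 2003; Lu et al. 2021). For example, Shariff and Szepesvári (2020) obtain a loss of the same order as ours by solving a program over given core states at each decision. We borrow the basic observation of that approach, that a function with no positive Bellman error is optimistic. We also use a multi-step form of the residual-gradient direction of Baird (1995), and a distance argument as in the relaxation method of Agmon (1954). What is new, as far as we know, is that the unmodified TD update attains such a guarantee through the choice of states alone.

## 2 Notation

We consider a Markov decision process with finite state set $\mathcal S$, finite action set $\mathcal A$, rewards in $[-1,1]$ with means $r(s,a)$, and discount factor $\gamma\in[0,1)$. We write $H=1/(1-\gamma)$ and $P_af(s)=\mathbb E[f(s')\mid s,a]$. The optimal value function is $V^*$, and $\pi^*$ is a fixed optimal policy. The occupancy of a policy $\pi$ started from a distribution (or state) $\nu$ is

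$$d^\pi_\nu(s)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr\{s_t=s\},$$

and $d^*_\nu$ is the occupancy of $\pi^*$.

Each state has a feature vector $\phi(s)\in\mathbb R^n$ with $\|\phi(s)\|\le1$, and $V_\theta(s)=\theta^\top\phi(s)$. Throughout, $\theta^*$ is an arbitrary reference vector, unknown to the planner, and

$$\epsilon=\max_s|V_{\theta^*}(s)-V^*(s)|,\qquad B\ge\max(1,\|\theta^*\|).$$

The true error of an estimate $V$ is $e=V-V^*$. Its expected TD errors are

$$\delta(s,a)=r(s,a)+\gamma P_aV(s)-V(s),\qquad \delta(s)=\max_a\delta(s,a).$$

An action attaining the maximum is *greedy*. A TD(0) backup at a state $z$ takes a greedy action, samples a reward $R$ and a next state $z'$ from the model, and sets

$$\theta\leftarrow\theta+\alpha\,[R+\gamma\theta^\top\phi(z')-\theta^\top\phi(z)]\,\phi(z).\tag{1}$$

We assume at first that the model can both sample transitions and compute $\delta(s,a)$. Corollary 3.4 needs only samples, and Section 4 needs only expectations.

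## 3 Theory for control

A backup moves $V(z)$ in the direction of $\delta(z)$, so it helps when $\delta(z)$ and $e(z)$ have opposite signs. The planner cannot see $e$, but it knows two things about it. Let $\Delta(s,a)=V^*(s)-r(s,a)-\gamma P_aV^*(s)\ge0$ be the action gap. Then

$$e(s)-\gamma P_ae(s)=-\delta(s,a)-\Delta(s,a).\tag{2}$$

Take a trajectory of any policy and a stopping time $\sigma$, with the convention $\gamma^\infty=0$. Multiplying (2) by $\gamma^t$, summing over $t<\sigma$ and taking expectations gives

$$e(s_0)-\mathbb E[\gamma^\sigma e(s_\sigma)]\le-\mathbb E\sum_{t<\sigma}\gamma^t\delta(s_t,a_t).\tag{3}$$

Under $\pi^*$ the gaps vanish and (3) is an equality. Taking $\sigma=\infty$ and using $\delta(s,a)\le\delta(s)$ gives

$$e(s_0)\ge-\mathbb E_{\pi^*}\sum_{t\ge0}\gamma^t\delta(s_t).\tag{4}$$

These inequalities suggest treating the two signs differently. By (4), a state is overestimated if its TD error is negative and exceeds every positive error in size by a factor $H$. Such a state can be backed up alone.

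A positive error does not show that a state is underestimated. By (3), however, it does show that the state is underestimated *relative to* the first state ahead of it with an appreciably negative error. A backup at that second state moves its value down. The two backups therefore help on average if their sizes are matched.

### 3.1 A corrective generating distribution

Algorithm 1 implements this idea. It draws candidates from two distributions $\mu$ and $\nu$, which may be equal, and ignores priorities that do not exceed a threshold $\tau\ge0$. It returns a state $z$ and a signed weight $w$.

---

**Algorithm 1**: Search control

```
Draw s_1, ..., s_m from μ and x from ν, independently
Give each s_i priority δ(s_i), and give x priority −δ(x)/(2H)
z ← the draw of highest priority;  M ← its priority
If M ≤ τ:  M ← 0;  return (z, 0)
If the winning draw is x:  return (z, −M)
With probability 1/2:  return (z, +M)
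Repeat:
    With probability 1−γ:  return (z, 0)
    z ← a sampled successor of z under a greedy action
Until δ(z) ≤ −M/(2H)
Return (z, −M)
```

---

We always have $|w|\le M$. If $w\ne0$, then $w$ has the sign of $\delta(z)$ and $|w|\le2H|\delta(z)|$. We say that the search has *coverage* if, for some $C$,

$$d^*_\nu\le C\mu\quad\text{and}\quad m\ge4HC.\tag{5}$$

Every $\mu$ of full support gives coverage once $m$ is large enough.

**Lemma 3.1** (Corrective feedback). *Let $V$ be any function on $\mathcal S$. Under (5),*

$$\mathbb E[w\,e(z)]\le-\tfrac18\,\mathbb E[M^2].$$

*Proof.* We first record a fact about maxima. If $f\ge0$ and $y$ is independent of the $s_i$, with law at most $c\mu$, then

$$\mathbb E\big[(f(y)-\max_if(s_i))_+\big]\le\frac cm\,\mathbb E\big[\max_if(s_i)\big].\tag{6}$$

To see this, let $A_j$ be the expected maximum of $f$ over $j$ draws from $\mu$. The left side is at most $c(A_{m+1}-A_m)$. Deleting one of $m+1$ draws at random preserves the maximum with probability at least $m/(m+1)$. Hence $A_m\ge\frac m{m+1}A_{m+1}$, which gives (6).

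Now condition on $s_1,\dots,s_m,x$. If $M=0$, then $w=0$. Otherwise there are two cases.

Suppose that some $s_i$ wins. Let $z_0=s_i,z_1,\dots$ be a greedy trajectory, and let $\sigma$ be the first $t\ge1$ with $\delta(z_t)\le-M/(2H)$. Given this trajectory, the loop reaches $z_\sigma$ with probability $\gamma^\sigma$. By (3), the conditional mean of $w\,e(z)$ is

$$\frac M2\Big(e(z_0)-\mathbb E[\gamma^\sigma e(z_\sigma)]\Big)\le\frac M2\Big(-M+(H-1)\frac M{2H}\Big)\le-\frac{M^2}4.$$

Suppose that $x$ wins, so that $\delta(x)=-2HM$. Let $Z(s)=\delta(s)$ if $\delta(s)>\tau$, and $Z(s)=0$ otherwise. Put $\bar Z=\max_iZ(s_i)$, and note that $\bar Z\le M$ whichever draw wins. Because $M>\tau$, every state satisfies $\delta(s)\le M+(Z(s)-M)_+$. With $y\sim d^*_x$, inequality (4) gives

$$e(x)\ge2HM-(H-1)M-H\,\mathbb E_y(Z(y)-M)_+.$$

Since $M(Z-M)_+\le\frac12(Z^2-M^2)_+\le\frac12(Z^2-\bar Z^2)_+$, it follows that

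$$w\,e(z)=-Me(x)\le-M^2+\frac H2\,\mathbb E_y(Z(y)^2-\bar Z^2)_+.$$

The last term is nonnegative, so we may include it in all cases. Unconditionally, $y$ has law $d^*_\nu$ and is independent of the $s_i$. Applying (6) with $f=Z^2$,

$$\mathbb E[w\,e(z)]\le-\frac14\mathbb E[M^2]+\frac{HC}{2m}\mathbb E[\bar Z^2]\le-\frac18\mathbb E[M^2].\qquad\square$$

### 3.2 Convergence and limit point

Algorithm 2 turns the weight into a probability of being selected. The backup itself is exactly (1).

---

**Algorithm 2**: Dyna-style planning with TD(0) backups

```
For k = 0, 1, 2, ...:
    (z, w) ← Algorithm 1 applied to the current V_θ
    If w ≠ 0, then with probability w/(2H δ(z)):
        Perform backup (1) at z with step size α_k
```

---

**Theorem 3.2** (Convergence of TD(0) planning for control). *Run Algorithm 2 from any $\theta_0$. Assume that (i) the nonnegative step sizes satisfy $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$, (ii) $\mu$ and $\nu$ have full support and (5) holds, and (iii) $\tau\ge16\epsilon$. Then $\theta_k$ converges with probability one. At the limit, every state $s$ and every greedy policy $\pi$ satisfy*

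$$-2H\tau\le\delta(s)\le\tau,\qquad V^*(s)-V^\pi(s)\le3H^2\tau.$$

*In particular, if $V^*$ is representable and $\tau=0$, then $V_{\theta_k}\to V^*$, whatever $\mu$ and $\nu$ are.*

*Proof.* Adding to $\theta^*$ a vector orthogonal to all features does not change $\epsilon$. We may therefore assume that $\theta_0-\theta^*$ lies in the span of the features, and then so does every $\theta_k-\theta^*$.

Write $\theta_{k+1}=\theta_k+\alpha_kg_k$ and $u_k=\|\theta_k-\theta^*\|^2$. Let $\mathbb E_k$ denote expectation given the past. The selection probability was chosen so that

$$\mathbb E_k[g_k]=\frac1{2H}\mathbb E_k[w\,\phi(z)].$$

The quantity $(\theta_k-\theta^*)^\top\phi(z)$ is within $\epsilon$ of $e(z)$, so Lemma 3.1 gives

$$\mathbb E_k[w\,(\theta_k-\theta^*)^\top\phi(z)]\le-\tfrac18\,\mathbb E_k[M_k(M_k-8\epsilon)].\tag{7}$$

Also $\|g_k\|\le1+2\|\theta_k\|$, and hence $\|g_k\|^2\le2G^2+8u_k$ with $G=1+2\|\theta^*\|$. Expanding the square,

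$$\mathbb E_k[u_{k+1}]\le(1+8\alpha_k^2)u_k-\frac{\alpha_k}{8H}\mathbb E_k[M_k(M_k-8\epsilon)]+2G^2\alpha_k^2.\tag{8}$$

Either $M_k=0$ or $M_k>16\epsilon$, so $M_k(M_k-8\epsilon)\ge M_k^2/2$.

We use the theorem of Robbins and Siegmund (1971): if nonnegative adapted sequences satisfy $\mathbb E_k[u_{k+1}]\le(1+a_k)u_k-v_k+c_k$ with $a_k$ and $c_k$ summable, then almost surely $u_k$ converges and $\sum_kv_k<\infty$. Thus, almost surely, $u_k$ converges and

$$\sum_k\alpha_k\mathbb E_k[M_k^2]<\infty.\tag{9}$$

Let $M^*(\theta)=\max_s\max\{\delta(s),-\delta(s)/(2H)\}$, a continuous function of $\theta$. Let $c>0$ be the smallest probability that $\mu$ or $\nu$ gives to a state. Then

$$\mathbb E_k[M_k^2]\ge c\,M^*(\theta_k)^2\quad\text{whenever }M^*(\theta_k)>\tau.\tag{10}$$

Suppose that $\tau=0$, so that $\epsilon=0$. By (9) and (10), $\liminf_kM^*(\theta_k)=0$. The Bellman operator is a contraction, so $\|e\|_\infty\le H\|\delta\|_\infty\le2H^2M^*$. Since $\theta_k-\theta^*$ lies in the span of the features, $\liminf_ku_k=0$. Hence $\theta_k\to\theta^*$.

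Suppose that $\tau>0$. Then $\|\mathbb E_k[g_k]\|\le\mathbb E_k[M_k^2]/(2H\tau)$, so $\sum_k\alpha_k\mathbb E_k[g_k]$ converges absolutely by (9). The martingale $\sum_k\alpha_k(g_k-\mathbb E_k[g_k])$ also converges, because its conditional variances are summable when $u_k$ is bounded. Hence $\theta_k$ has a limit. If $M^*$ exceeded $\tau$ there, (10) would contradict (9).

In both cases $M^*\le\tau$ at the limit, which is the first claim. Inequality (4) then gives $V^*-V\le H\tau$. For a greedy policy,

$$V(s)-V^\pi(s)=-\mathbb E_\pi\Big[\sum_{t\ge0}\gamma^t\delta(s_t)\,\Big|\,s_0=s\Big],\tag{11}$$

which is at most $2H^2\tau$. Adding the two bounds finishes the proof. $\square$

Coverage determines how many candidates are examined, but it does not enter the error bound. The constant $C$ need not be known. If $m$ grows to infinity with $k$, the proof applies from the step after which (5) always holds.

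The theorem also covers action values. Regard the pairs $(s,a)$ as states, and the maps from next states to next actions as actions. The optimal value function of this process is $Q^*$, and (1) becomes the Q-learning update.

### 3.3 Rate of convergence

We next bound the number of planning steps, without assuming full support or any knowledge of $\epsilon$. Fix a start distribution $\rho$ and let $\pi_k$ be the greedy policy at step $k$. Throughout this subsection $\tau=0$ and $\nu=d^{\pi_k}_\rho$, so that $x$ is obtained by simulating the current policy. We assume (5) at every step. Define the average loss

$$L_K=\frac1K\sum_{k<K}\mathbb E\sum_s\rho(s)\big(V^*(s)-V^{\pi_k}(s)\big).$$

It is more efficient to use $w$ as a weight than as a selection probability. We therefore also consider the update

$$\theta\leftarrow\Pi_B\big(\theta+\tfrac18w\,\phi(z)\big),\tag{12}$$

where $\Pi_B$ projects onto the ball of radius $B$. Before projection, this is an expected TD(0) backup with the positive step size $w/(8\delta(z))$.

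**Theorem 3.3** (Rates). *Let $\theta_0=0$.*

*(a) Algorithm 2 with $\alpha=1/(4\sqrt K)$ has $L_K\le48H^2\epsilon+68BH^{5/2}K^{-1/4}$.*

*(b) The weighted update (12) has $L_K\le64H^2\epsilon+48BH^2K^{-1/2}$.*

*Proof.* We first relate the loss to the priority. Since $\rho\le H\nu$, we have $d^*_\rho\le HC\mu$. By (4), and by (6) with $f=Z$,

$$\sum_s\rho(s)(V^*-V)(s)\le H\,\mathbb E_{y\sim d^*_\rho}[Z(y)]\le H\Big(1+\frac{HC}m\Big)\mathbb E[\bar Z]\le\tfrac54H\,\mathbb E[M].$$

By (11), $\sum_s\rho(s)(V-V^{\pi_k})(s)=-H\,\mathbb E[\delta(x)]\le2H^2\mathbb E[M]$. Therefore

$$L_K\le\frac{4H^2}K\sum_{k<K}\mathbb E[M_k]\le4H^2\Big(\frac1K\sum_{k<K}\mathbb E[M_k^2]\Big)^{1/2}.\tag{13}$$

Inequalities (7) and (8) hold for any $\theta^*$ and any $\tau$. For (a), insert $M(M-8\epsilon)\ge(M^2-64\epsilon^2)/2$ into (8). Multiply by $\beta_k=(1+8\alpha^2)^{-k-1}$, which lies in $[\frac12,1]$, and sum over $k<K$:

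$$\frac\alpha{16H}\sum_{k<K}\beta_k\big(\mathbb E[M_k^2]-64\epsilon^2\big)\le u_0+\frac{G^2}8\le\frac{17}8B^2.$$

The average of $\mathbb E[M_k^2]$ is thus at most $128\epsilon^2+272HB^2/\sqrt K$, and (13) applies.

For (b), projection does not increase the distance to $\theta^*$, so (7) gives

$$\mathbb E_k[u_{k+1}]\le u_k-\frac{\mathbb E_k[M_k^2]}{64}+\frac\epsilon4\mathbb E_k[M_k]\le u_k-\frac{\mathbb E_k[M_k^2]}{128}+2\epsilon^2.$$

Summing and using the Cauchy–Schwarz inequality,

$$\frac1K\sum_{k<K}\mathbb E[M_k]\le16\epsilon+\frac{12B}{\sqrt K}.\tag{14}$$

The first inequality of (13) finishes the proof. $\square$

The expected TD errors can be replaced by sample averages.

**Corollary 3.4** (Planning from samples). *Suppose that $d^*_\nu\le C\mu$ whenever $\nu$ is the occupancy from $\rho$ of a stationary randomized policy. Given $B$, $C$ and $\xi\in(0,1)$, a planner that can only sample $\mu$, $\rho$ and transitions can return a policy with expected loss at most $64H^2\epsilon+\xi$. It uses $\tilde O(|\mathcal A|\,CB^4H^{11}\xi^{-4})$ samples in expectation.*

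*Proof.* Use (12) with $m=\lceil4HC\rceil$. Replace each evaluation of $\delta(s,a)$ by the average of $N$ fresh samples, and return the empirically greedy policy of a uniformly chosen iterate.

Consider first an ideal process in which every estimate is clipped to within $\zeta$ of the truth. Repeat the proof of Lemma 3.1 with $Z=(\delta-\zeta)_+$, for which $\bar Z\le M$ still holds. Each term in (3) and (4) changes by at most $\zeta$, so

$$\mathbb E[w\,e(z)]\le-\tfrac18\mathbb E[M^2]+H\zeta\,\mathbb E[M].$$

Hence (14) holds with $\epsilon+H\zeta$ in place of $\epsilon$. In the derivation of (13), the bound on $V^*-V$ grows by $H\zeta$. The bound on $V-V^{\pi_k}$ grows by $3H\zeta$, because the chosen actions are within $2\zeta$ of greedy. The loss is therefore at most $64H^2\epsilon+68H^3\zeta+48BH^2/\sqrt K$. Choose $\zeta=\xi/(204H^3)$ and $K=\lceil(144BH^2/\xi)^2\rceil$.

The value of a policy is $H$ times its expected reward at an independent geometric time. Planning and then acting until that time takes at most $Q=|\mathcal A|(K+1)(m+1+2H)$ estimates in expectation. By Hoeffding's inequality, each estimate needs clipping with probability at most $p=2\exp(-N\zeta^2/(8B^2))$. The real and ideal processes thus agree except with probability $Qp$, and their losses differ by at most $2HQp$. This is at most $\xi/3$ for some $N=\tilde O(B^2/\zeta^2)$, and $QN$ has the stated order. $\square$

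Some help in finding states, such as $\mu$ provides, is unavoidable. A planner limited to simulating forward from states it has already seen can need exponentially many queries, even when $V^*$ is exactly linear (Weisz, Szepesvári & György 2022).

### 3.4 Nonlinear approximation

Lemma 3.1 makes no reference to features, so the search can drive any online learner.

**Corollary 3.5.** *In the setting of Section 3.3, let each $V_k$ be chosen in any way from the past. Suppose that there are functions $f_k$ with $\|f_k-V^*\|_\infty\le\epsilon$, and a number $\mathcal R\ge0$, such that*

$$\mathbb E\sum_{k<K}w_k\big(f_k(z_k)-V_k(z_k)\big)\le\mathcal R.$$

*Then $L_K\le32H^2\epsilon+16H^2\sqrt{\mathcal R/K}$.*

*Proof.* By Lemma 3.1, the $k$th term has mean at least $\mathbb E[M_k^2]/8-\epsilon\,\mathbb E[M_k]\ge\mathbb E[M_k^2]/16-4\epsilon^2$. Sum over $k$ and apply (13). $\square$

For a fixed comparator $f_k=f$, the hypothesis is an ordinary regret bound for linear losses. For example, take any finite class $\mathcal F$ of functions bounded by $B$, one of which is within $\epsilon$ of $V^*$. The exponentially weighted average over $\mathcal F$ achieves $\mathcal R=O(B^2\sqrt{K\log|\mathcal F|})$.

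## 4 Prioritized sweeping with linear action models

We now return to the models of Sutton et al. (2008), which predict only the expected reward and the expected next feature vector. Assume that they are exact:

$$r(s,a)=b_a^\top\phi(s),\qquad\mathbb E[\phi(s')\mid s,a]=F_a\phi(s).$$

The environment may be stochastic. We make no assumption about the numerical radius of the $F_a$ or of their mixtures.

Let $\mathcal K$ be the convex hull of the feature vectors. For $\psi\in\mathcal K$, define

$$\delta(\psi)=\max_a\,(b_a+\gamma F_a^\top\theta-\theta)^\top\psi.$$

The maximum of $\delta$ over $\mathcal K$ equals its maximum over all states, and it can be found by $|\mathcal A|$ linear optimizations. If $\mathcal K$ is the simplex, this amounts to a priority queue over unit basis vectors, as in the original linear Dyna. If $\mathcal K$ is a cube or a product of simplices, each optimization takes time $O(n)$, although there may be exponentially many states.

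We make two changes to Algorithm 1. An exact maximizer replaces the draws $s_1,\dots,s_m$, and the rollout follows the deterministic model. Algorithm 3 is the resulting online agent, in which the current real state serves as $x$.

---

**Algorithm 3**: Linear Dyna for control

```
θ ← 0
For each time step, with current feature vector φ:
    Take an action that is greedy at φ
    ψ ← a maximizer of δ over 𝒦
    M ← max{0, δ(ψ), −δ(φ)/(2H)}
    If M = 0:  w ← 0
    Else if M > δ(ψ):  ψ ← φ;  w ← −M
    Else with probability 1/2:  w ← +M
    Otherwise:
        w ← −M
        Repeat:
            With probability 1−γ:  w ← 0;  leave the loop
            ψ ← F_a ψ, where a is greedy at ψ
        Until δ(ψ) ≤ −M/(2H)
    θ ← Π_B(θ + wψ/8)
```

---

**Theorem 4.1** (Linear Dyna for control).

*(a) Make the two changes above in Algorithm 1, and let Algorithm 2 apply (1) to the imagined transition from $\psi$ to $F_a\psi$ with reward $b_a^\top\psi$. Then Theorem 3.2 holds for every $\nu$ of full support, without condition (5).*

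*(b) From any initial state and for every $T$, Algorithm 3 satisfies*

$$\frac1T\,\mathbb E\sum_{t<T}\Delta(s_t,a_t)\le66H\epsilon+\frac{51HB}{\sqrt T}.$$

*Proof.* We check (7), with $\psi$ in place of $\phi(z)$.

If $x$ wins, then $\delta(s)\le M$ for all $s$. By (4), $e(x)\ge HM$, so $w\,e(x)\le-M^2$.

If the maximizer $\psi_0$ wins, write it as the mean feature vector of a random state $z_0$. The model rollout determines a fixed action sequence $a_0,a_1,\dots$ and a fixed, possibly infinite, stopping time $\sigma$. Run those actions from $z_0$ in the true process. By linearity,

$$\psi_j=\mathbb E[\phi(z_j)]\in\mathcal K,\qquad\delta(\psi_j)=\mathbb E[\delta(z_j,a_j)],$$

and $(\theta-\theta^*)^\top\psi_j$ is within $\epsilon$ of $\mathbb E[e(z_j)]$. Inequality (3) holds for this open-loop policy, so the first case of Lemma 3.1 applies with $\mathbb E[e(z_j)]$ in place of $e(z_j)$.

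This proves (7). On $\mathcal K$ we have $\|\psi\|\le1$ and $|b_a^\top\psi|\le1$, and (10) holds with $c=\min_s\nu(s)$. The rest of the proof of Theorem 3.2 is unchanged, which gives (a).

For (b), inequality (7) again implies (14). Let $e_t$ and $\delta_t$ refer to $\theta_t$. By (2),

$$\mathbb E[\Delta(s_t,a_t)]=\mathbb E\Big[-\delta_t(s_t)-(1-\gamma)e_t(s_t)+\gamma(e_t-e_{t+1})(s_{t+1})+\gamma\big(e_{t+1}(s_{t+1})-e_t(s_t)\big)\Big].$$

The first term is at most $2HM_t$. The second is at most $M_t$, by (4). The third is at most $\|\theta_{t+1}-\theta_t\|\le M_t/8$. The fourth telescopes to at most $3B+2\epsilon$. The total is therefore at most $4H\sum_t\mathbb E[M_t]+3B+2\epsilon$, and (14) gives the claim. $\square$

Each step of Algorithm 3 performs at most one backup. Apart from the linear optimizations, its expected cost is $O(H|\mathcal A|n^2)$.

## 5 Examples

Our rule adapts to the current estimate, and it follows transitions forward. We now show that if either ingredient is removed, the expected update can vanish at a wrong solution. In both examples $V^*$ is exactly representable.

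**Proposition 5.1** (Fixed distributions). *There is a six-state process with $V^*=0$ such that, for every distribution $\mu$ on its states, the expected update $\sum_s\mu(s)\delta(s)\phi(s)$ vanishes at some $\theta$ whose greedy policies are all suboptimal.*

*Proof.* We ignore the normalization of rewards and features, which only rescales $\theta$. The states are a hub $h$, the corners $c_1,\dots,c_4$ of a square in cyclic order, and an absorbing state $o$ with zero features and rewards. The hub has a feature of its own, and the other three features span the affine functions on the square. Thus $V$ is representable exactly when $V(o)=0$ and $\sum_j(-1)^jV(c_j)=0$.

From $h$ the agent may move to any corner at no cost. From $c_j$ it has three actions:

- move to $o$ at no cost;
- pay $16^j$ and move to $h$;
- pay $1$, and move to $h$ with probability $1-16^{-j}$ and otherwise to $o$.

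Clearly $V^*=0$. Choose $\gamma<1$ with $\gamma^2(1+16^{-5})\ge1$.

If $V(h)=u/\gamma$, the backed-up value of $c_j$ is $u-d_j$, where $d_j=\min\{u,\,16^j,\,16^{-j}u+1\}$. Let $q$ be the probability vector with $q_j\propto1/\mu(c_j)$. If some corner has $\mu(c_j)=0$, let $q$ be a point mass on such a corner instead. Define

$$V(c_j)=u-d_j+(-1)^jq_j\sum_i(-1)^id_i.$$

This $V$ is representable. The vector $(\mu(c_j)\delta(c_j))_j$ is a multiple of $((-1)^j)_j$, so the corners contribute nothing to the expected update. It remains to find $u$ with

$$\delta(h)=\gamma\max_jV(c_j)-u/\gamma=0.$$

At $u=1$ all corner values are zero, and $\delta(h)<0$. Now take a corner $l$ with $q_l\ge1/4$, let $j$ be the opposite corner, and put $u=16^{2j}$. Then $d_j=16^j$, and $0\le d_i\le2\cdot16^{j-1}$ for $i\ne j$. Hence

$$V(c_l)\ge u-2\cdot16^{j-1}+\tfrac14\big(16^j-4\cdot16^{j-1}\big)=u+16^{j-1}\ge(1+16^{-5})u,$$

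so $\delta(h)\ge0$. By continuity, $\delta(h)=0$ for some $u>1$. At that $u$ some backed-up corner value is positive, since otherwise all corner values would be zero. Every greedy action at that corner has a cost, and so is suboptimal. $\square$

Prioritizing by the TD error, as in prioritized replay (Schaul et al. 2016), fails even with a single action.

**Proposition 5.2** (Priorities based on the TD error). *For each $\gamma\in[3/4,1)$ there is a six-state process with $V^*=V_{\theta^*}\ne0$ and the following property. Under any rule that gives equal probability to states with equal expected TD errors, the expected update vanishes at every multiple of $\theta^*$.*

*Proof.* For $j=0,\dots,5$, let $\phi(j)=(\cos\frac{j\pi}3,\sin\frac{j\pi}3)$ and $r(j)=(-1)^j(1-\gamma)$. The number $(\cos\frac{j\pi}3-r(j))/\gamma$ lies in $[-1,1]$. Let state $j$ move to state $0$ or state $3$, with probabilities that make this number the expected first feature of the successor. Then $V^*=V_{\theta^*}$ for $\theta^*=(1,0)$.

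At $\theta=c\,\theta^*$ we have $\delta(j)=(1-c)r(j)$. The three even states share one TD error and their feature vectors sum to zero. The same is true of the three odd states. $\square$

## 6 Conclusion

For policy evaluation with a stable linear model, the generating distribution does not affect the result of planning. For control it does, and we have shown that choosing it well is enough. With an asymmetric priority and a short rollout, the ordinary TD(0) update converges for arbitrary linear features, and the loss of its policy is bounded in terms of how well those features fit the optimal value function.

These are results about planning. They assume a correct model, together with either coverage or an exact search for positive errors, and they do not address the exploration needed to learn that model. Convergence of the iterates when $\epsilon>0$ requires an upper bound on $\epsilon$, although the bounds on average loss do not. We have not tested the rule empirically, and we do not claim that the powers of $H$ in the rates are the best possible.
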